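# On improving polynomial compressions of the set of random strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moser showed that the set of Kolmogorov random strings is deep when polynomial time compressors compete against much stronger observers. This paper asks how large the gap is when both sides are polynomial. Suppose that E requires nondeterministic circuits of exponential size, or that P = NP. We show that for every optimal machine, plain or prefix-free, and every rational $0<\epsilon\le 1$, each polynomial monotone compression of $\{x:K(x)\ge\epsilon|x|\}$ is beaten by another one by a constant factor in code length, on almost every prefix. The same holds with no assumption if the second compression may query a $\Sigma_2^p$ oracle.

We also give two limits. The constant factor cannot be replaced by an unbounded one. And for $\epsilon=1/2$ there are a decidable oracle and an optimal machine for which the constant factor improvement fails, so the assumption cannot be removed by a relativizing proof.

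## 1 Introduction

Bennett [4] called a sequence deep if additional computation time keeps yielding shorter descriptions of it. Moser [14] brought this idea to polynomial time using the monotone compressors of Buhrman and Longpré [6]. In his framework two classes of observers compete, and a sequence is deep if every observer of the first class is outdone by one of the second. The most demanding case, monotone-Poly-depth, has polynomial observers on both sides. A sequence of this kind has no best feasible compressor.

The example given in [14] for this case is built by diagonalization, and is shown to be deep only infinitely often. The natural examples there need observers of unequal strength. In particular, the set $R_{K,\epsilon}=\{x:K(x)\ge\epsilon|x|\}$ is treated with a second observer that reads the halting probability. The argument rests on a lower bound of about $\log i$ bits for polynomial compressions of the first $i$ bits.

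Buhrman, Fortnow, Koucký and Loff [5] proved much stronger lower bounds for $\epsilon=1$, under any computable time bound. Such bounds apply to both polynomial observers alike, and so do not separate them. Observers of equal strength have been separated on halting languages in two other settings: by Lathrop and Lutz [10] for recursive time bounds, and by Doty and Moser [7] for polynomial predictors that do not see the earlier bits.

In this paper we determine how far one polynomial compression of $R_{K,\epsilon}$ can get ahead of another, under a standard derandomization assumption. We first extend the bound of [5] and find the order $h(i)$ of the best code length (Theorem 4.1). For plain complexity it is $i^\epsilon\log i$ if $\epsilon<1$, and $i$ if $\epsilon=1$. Our main result (Theorem 5.1) is that every polynomial compression can nevertheless be shortened by a constant fraction of its length, on almost every prefix. So the set is a.e. monotone-Poly-deep, with a gap in code length of the largest possible order. The assumption is not needed if the second observer has a $\Sigma_2^p$ oracle.

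The proof uses the fact, familiar from Kummer's work [9], that any algorithm can make a constant share of the nonrandom strings serve its own purposes. Planting a pattern among them is not enough. The rest of the universal machine has a larger share, and may announce the pattern to the first observer earlier in the sequence. Instead, we make the sequence carry checksums of its own future. These help wherever the first observer is uncertain, whoever caused the uncertainty. The assumption is used only to obtain checksums that the first observer cannot exploit, even with the whole sequence as advice.

Finally, we construct a decidable oracle and an optimal machine for which no constant factor can be gained (Theorem 6.1). This concerns the size of the gap. We do not settle whether the logarithmic gap in the definition of depth can be obtained for all machines and thresholds without an assumption.

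The proofs of three standard coding lemmas are in the appendix.

## 2 Preliminaries

Logarithms are in base 2. We identify a language with its characteristic sequence, with strings in length-lexicographic order. The strings of length $n$ form *level* $n$, and occupy positions $2^n,\dots,2^{n+1}-1$. We write $S[1..i]$ for the first $i$ bits of $S$, and $\lambda$ for the empty string.

Fix an optimal machine $U$, either plain or prefix-free, with complexity function $K$, and a rational $0<\epsilon\le1$. See [11] for background. Let $A$ be the complement of $R_{K,\epsilon}$. It is computably enumerable. Flipping all bits does not affect compression, so we work with $A$. Let $M_n$ be the number of strings of length $n$ in $A$, and put
$$h_n=M_n\log(2^{n+1}/M_n),\qquad h(i)=h_n\ \text{ for } i \text{ in level } n.$$

Time-bounded complexity $K^t$ and Levin complexity $\mathrm{Kt}$ refer to a fixed plain universal machine with polynomial simulation overhead, unrelated to $U$. Our assumption is that $K^t$-random strings can have small Levin complexity.

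**Definition 2.1** *Hypothesis H states that for every $k$ there is an $a$ such that, for almost every $l$, some $r\in\{0,1\}^l$ has $K^{l^k}(r)\ge l-1$ and $\mathrm{Kt}(r)\le a\log l$.*

More than half of all $l$-bit strings meet the first condition, and the first such string can be found in polynomial time with a $\Sigma_2^p$ oracle. Hence H holds if P = NP.

H also holds if some language in E requires nondeterministic circuits of size $2^{\Omega(n)}$ at almost all lengths. Under this assumption one can list, in time polynomial in $t\ge l$, a set of $l$-bit strings meeting every set of density at least $1/2$ whose complement has a nondeterministic circuit of size $t$ [13]. The strings with $K^{l^k}(r)<l-1$ have such a circuit of polynomial size, and every listed string has logarithmic Levin complexity. Ball and Guan [3] derive explicit incompressible strings in the same way.

## 3 Polynomial depth and measures

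The next two definitions are from [14]. Poly and Rec denote the polynomial and the computable time bounds. MD is a fixed computable cap on decompression, and we assume $\mathrm{MD}(j)\ge2^j$.

**Definition 3.1** *A $\Delta$-compression of $S$ consists of machines $C,D$ and a sequence $p$ such that, for some $t\in\Delta$:*

1. *$D(p[1..j])$ prints $S[1..i_{D,j}]$ within $t(i_{D,j}+j)$ steps, where $i_{D,j}\le \mathrm{MD}(j)$ is nondecreasing in $j$.*
2. *Within $t(i)$ steps, $C(S[1..i])$ prints a list containing a prefix of $p$ on which $D$ prints at least $i$ bits.*

*For $\Delta=\mathrm{Rec}$ the machine $C$ is omitted.*

**Definition 3.2** *$S$ is a.e. $(\Delta,\Delta')$-deep if for every $a>0$ and every $\Delta$-compression with decompressor $D$, some $\Delta'$-compression has $i_{D',j}-i_{D,j}\ge a\log i_{D',j}$ for almost every $j$. The cases (Poly, Poly) and (Poly, Rec) are called monotone-Poly-depth and bm-Poly-depth.*

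On a very compressible sequence, saving a few bits of code may already produce many more bits of output. We therefore also compare the *code lengths*
$$\ell_D(i)=\min\{j: i_{D,j}\ge i\}.$$

A *measure* is a nonnegative rational-valued function on strings with $\mu(\lambda)=1$ and $\mu(w)=\mu(w0)+\mu(w1)$. It is a *Poly-measure* if its exact values are computable in polynomial time. We write $\mathrm{cost}_\mu(i)=-\log\mu(A[1..i])$. The following lemmas are versions of the correspondence between martingales and compressors in [6]. Both relativize.

**Lemma 3.1** *For every Poly-measure $\mu$ and sequence $S$ there is a Poly-compression of $S$ such that, for all $i,k\ge0$,*
$$\ell_D(i+k)\le-\log\mu(S[1..i])+k+O(\log(i+k+2)).$$

**Lemma 3.2** *For every Poly-compression of $S$ with $i_{D,j}$ polynomially bounded in $j$, there is a Poly-measure $\mu$ with $-\log\mu(S[1..i])\le\ell_D(i)$ for all $i$.*

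## 4 Basic properties of the set of random strings

We begin by making precise the share of $A$ that an algorithm controls.

**Lemma 4.1** *Let $B$ be a constant. Suppose an algorithm, on input $(d,n,m)$, enumerates at most $2^{m-d}$ strings, all of length at least $n-B$. Then for all large $d$, and all $n,m$ with $M_n\ge2^m$, these strings belong to $A$.*

*Proof.* It suffices to show that for $1\le i\le2^{m-d}$,
$$K(\langle d,n,m,i\rangle)\le\epsilon n-d+2\log d+O(1),$$
since the $i$th enumerated string then has complexity below $\epsilon(n-B)$ when $d$ is large.

In the plain case let $f=\lceil\epsilon n\rceil$. Given $f$ and $d$, enumerate the triples $(n',m',i')$ such that at least $2^{m'}$ strings of length $n'$ have complexity below $f$, and $1\le i'\le2^{m'-d}$. There are fewer than $2^{f-d+1}$ of them. A self-delimiting code for $d$, followed by an index of exactly $f-d+1$ bits, determines $f$ and the triple.

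In the prefix-free case let $\alpha(n,m)$ be the $2^m$th largest value of $2^{-K(x)}$ with $|x|=n$. This function is lower semicomputable, and $\sum_{n,m}2^{m-1}\alpha(n,m)\le\sum_x2^{-K(x)}\le1$. Give $\langle d,n,m,i\rangle$ the weight $2^dd^{-2}\alpha(n,m)$ for $1\le i\le2^{m-d}$. The total weight is finite, and $\alpha(n,m)>2^{-\epsilon n}$ when $M_n\ge 2^m$. The coding theorem gives the bound. □

**Lemma 4.2** *There is a power $c_0$ of $1/2$ such that the following hold for almost every $n$.*

1. *$2^{\epsilon n-O(\log n)}\le M_n\le(1-c_0)2^n$. For plain complexity, $M_n=\Theta(2^{\epsilon n})$.*
2. *$M_0+\dots+M_n=O(M_n)$ and $h_{n+1}=O(h_n)$.*

*Moreover, for every $\theta>0$ there is a $B$ such that $h_{n-B}\le\theta h_n$ for almost every $n$.*

*Proof.* The lower bounds come from the strings $u0^{n-|u|}$, with $|u|=\epsilon n-O(\log n)$ in general and $|u|=\lfloor\epsilon n\rfloor-O(1)$ in the plain case. Counting programs gives $M_n<2^{\lceil\epsilon n\rceil}$. In the prefix-free case $\sum M_n2^{-n}\le1$, so $M_n/2^n\to0$.

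For the upper bound in item 1 there remains plain complexity with $\epsilon=1$. Let $k=2^n-M_n\ge1$ have $n-e$ binary digits, where we may assume $e\ge2$. From $e$ and $k$ one can recover $n$, enumerate level $n$ of $A$ completely, and print a string outside it. Thus $n\le n-e+O(\log e)$, so $e=O(1)$.

Next, $K(xu0^{d-|u|})\le K(x)+|u|+O(\log d)$. Taking $|u|=\lceil\epsilon d/2\rceil$ gives $M_{n+d}\ge2^{\epsilon d/2}M_n$ for all $d$ beyond some $d_0$. Lemma 4.1, applied to the algorithm that on $(d,n+1,m)$ lists the first $2^{m-d}$ strings of length $n$, gives $M_{n+1}=O(M_n)$. So the terms $M_k$ with $k\le n-d_0$ are dominated by a geometric series, and each later term is at most $M_{k+d_0}=O(M_n)$.

Finally, if $k\le n+1$ and $M_k=xM_n$, then $h_k\le x(2+|\log x|)h_n$. This gives both claims about $h$. □

In particular $h(i)=i^{\epsilon+o(1)}$. For plain complexity $h(i)$ is $\Theta(i^\epsilon\log i)$ if $\epsilon<1$, and $\Theta(i)$ if $\epsilon=1$.

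Let $\beta$ be Laplace's measure, $\beta(w)=1/\big((|w|+1)\binom{|w|}{k}\big)$, where $k$ is the number of ones in $w$.

**Theorem 4.1** *Every Rec-compression of $A$ has $\ell_D(i)=\Omega(h(i))$, and every computable measure has cost $\Omega(h(i))$. On the other hand $\mathrm{cost}_\beta(i)=O(h(i))$, so some Poly-compression has $\ell_D(i)=O(h(i))$.*

*Proof.* The upper bounds follow from $\log\binom vk\le k\log(ev/k)$ and Lemmas 4.2 and 3.1.

For the lower bounds, let $F(n,s)\subseteq\{0,1\}^n$ be any computable family indexed by $s\ge1$. On input $(d,n,m)$, put $k=2^{m-d}$ and $\alpha=\min(2^{m+1-n},1-c_0)$. A given set of density at most $\alpha$ contains $k$ independent random strings with probability at most $\alpha^k$. So we can find and enumerate at most $k$ strings that are not all contained in any set $F(n,s)$ of density at most $\alpha$ with $s<\alpha^{-k}$.

Fix $d$ by Lemma 4.1 and take $m=\lfloor\log M_n\rfloor$. Level $n$ of $A$ contains these strings and has density at most $\alpha$. If it equals $F(n,s)$, then
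$$\log s\ge k\log(1/\alpha)=\Omega(h_n).$$

For a decompressor, let $F(n,s)$ be level $n$ of its output on the $s$th string $q$, when run for $t(\mathrm{MD}(|q|)+|q|)$ steps. For a measure, use the $s$th most probable string of length $2^{n+1}-1$. This proves the bounds at the ends of levels, and $h_{n+1}=O(h_n)$ extends them to all positions. □

Consequently $i_{D,j}$ is polynomially bounded for every compression of $A$, and Lemma 3.2 applies. It also follows that the decompressor of [14, Lemma 6.2], which dovetails using the halting probability, has no computable time bound. The next section gives bm-Poly-depth with the time bound of Definition 3.1 in force.

## 5 Every polynomial compression can be improved by a constant factor

**Theorem 5.1** *Let $U$ be any optimal machine, plain or prefix-free, and let $0<\epsilon\le1$ be rational. For every Poly-compression $(C,D,p)$ of $R_{K,\epsilon}$ there are $\gamma>0$ and a compression $(C',D',p')$ such that, for almost every $i$ and $j$,*
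$$\ell_{D'}(i)\le(1-\gamma)\,\ell_D(i)\qquad\text{and}\qquad i_{D',j}-i_{D,j}\ge\gamma\,h(i_{D,j}).$$
*The machines $C',D'$ can be taken to run in polynomial time with a $\Sigma_2^p$ oracle. Under H they can be taken to run in polynomial time with no oracle. In particular, $R_{K,\epsilon}$ is a.e. bm-Poly-deep, and under H it is a.e. monotone-Poly-deep.*

By Theorem 4.1, $1-\gamma$ cannot be replaced by a function tending to zero, even if $D'$ may use any computable time bound.

*Proof.* The proof goes through three lemmas. The first says that random weighted sums, known only approximately, rule out most of any distribution with small point masses. Its proof follows the pattern of Sherstov's bound for gap Hamming distance [15].

**Lemma 5.1** *For every $\sigma>0$ there is a $\tau>0$ such that the following holds for every integer $L_0\ge1$ and all large $b$. Let $s$ be a power of two, $\Lambda=\log(2s)$, $L=L_0\Lambda$ and $q=b^{1/3}$. Let $X$ be a set of 0/1 vectors of a common dimension at most $bs$, each with at most $b$ ones, and let $x\in X$. Let $\nu:X\to[0,2^{-\sigma b\Lambda}]$ have total mass at most 1.*

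*Let $\rho_1,\dots,\rho_L$ be random vectors over $\{0,\dots,b-1\}$ whose entries in any set of at most $b^2$ coordinates are jointly independent and uniform. Put*
$$Z^*=\{y\in X:|\langle\rho_j,y-x\rangle|\le2qb\text{ for all }j\}.$$
*Then $\Pr[\nu(Z^*)>2^{-L}]\le2^{-\tau bL}$.*

*Proof of Lemma 5.1.* Let $t=\lceil\tau b\rceil$, and let $\zeta>0$ be small. We first count the points of $X$ within Euclidean distance $\zeta\sqrt b$ of an affine subspace of dimension at most $t$.

Take a maximal subset of these points with pairwise distances above $3\zeta\sqrt b$. Their projections on the subspace are more than $\zeta\sqrt b$ apart and lie in a ball of radius $\sqrt b$. By comparing volumes, the subset has at most $(3/\zeta)^t$ points. Every point being counted is within Hamming distance $9\zeta^2b$ of one of them. So the count is at most
$$(3/\zeta)^t\,\big(es/(9\zeta^2)\big)^{9\zeta^2b}\le2^{\sigma b\Lambda/2},$$
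if we choose $\zeta$, and then $\tau\le1/4$, small enough in terms of $\sigma$. These points have mass at most $2^{-\sigma b\Lambda/2}$, which is at most $2^{-L-1}$ for large $b$.

Call $(y_1,\dots,y_t)$ *spread* if each $y_i$ is more than $\zeta\sqrt b$ from the affine hull of $x,y_1,\dots,y_{i-1}$. Choosing the points one at a time shows that if $\nu(Z^*)>2^{-L}$, then the spread tuples inside $Z^*$ have product mass at least $2^{-(L+1)t}$.

Fix a spread tuple and let $z_i=y_i-x$. These vectors involve at most $(t+1)b\le b^2$ coordinates, so all relevant weights are independent. On these coordinates put $u=(\rho_j+\xi)/b$, where $\xi$ is uniform in the unit cube. Then $u$ is uniform in the unit cube too, and $|\langle\rho_j,z_i\rangle|\le2qb$ implies $|\langle u,z_i\rangle|\le3q$.

Inside the span of the $z_i$, the last $t$ inequalities define a parallelepiped of volume at most $(6q/(\zeta\sqrt b))^t$. By Ball's cube slicing theorem [2] (see also [12]), the projection of $u$ on any $t$-dimensional subspace has density at most $2^{t/2}$. Hence all $t$ inequalities hold with probability at most $8^{-t}$ when $b$ is large.

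The $L$ choices of $j$ are independent, so the tuple lies in $Z^*$ with probability at most $2^{-3tL}$. Markov's inequality now gives
$$\Pr[\nu(Z^*)>2^{-L}]\le2^{-3tL+(L+1)t}\le2^{-tL}.\qquad\square$$

The second lemma lets us write a message into a set to which others also add elements.

**Lemma 5.2** *From an integer $\Gamma\ge2$ one can compute a rational $\kappa>0$ with the following property. Let $W,Q\ge2$ be powers of two with $W\ge\log(WQ)/\kappa$. Messages of $\lfloor\kappa W\log Q\rfloor$ bits can be encoded as $W$-element subsets of $\{1,\dots,WQ\}$ so that, given a subset $Y$ with*
$$|Y|\le\min\big(\Gamma,(1-1/\Gamma)Q\big)\,W,$$
*one can list all messages whose codeword is contained in $Y$. For fixed $\Gamma$, encoding and listing take time polynomial in $WQ$.*

A *selector* is a computable function $r(k,l)\in\{0,1\}^l$ with $K^{l^k}(r(k,l))\ge l-1$.

**Lemma 5.3** *Let $\mu\ge\beta/2$ be a Poly-measure, and fix a selector. There are $k$ and $\gamma_1>0$ with the following property. Given lists $\mathcal R_l\subseteq\{0,1\}^l$ of polynomial size, with $r(k,l)\in\mathcal R_l$ for almost every $l$, there is a measure $\mu'$, computable in polynomial time from these lists, such that for almost every $i$*
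$$\mathrm{cost}_{\mu'}(i)\le\mathrm{cost}_\mu(i)-\gamma_1h(i).$$

*Proof of Lemma 5.3.* For integers $m\le n$ put
$$N=2^n,\quad M=2^m,\quad s=N/M,\quad\Lambda=\log(2s),\quad h=M\Lambda.$$
The *correct* $m$ is $\lfloor\log M_n\rfloor$, and for it $h=\Theta(h_n)$. All estimates below are for the correct $m$ and large $n$.

*Constants.* By Theorem 4.1, Lemma 4.2 and $\mu\ge\beta/2$, there are $B$ and $c>0$ such that $\mu$ spends at least $4ch$ bits on levels $n-B+1,\dots,n$. We call these levels *window* $n$.

Choose integers $a_0,a_2$ such that levels $0,\dots,n$ of $A$ have at most $a_0M$ ones and can be described in $a_2h$ bits. The description is the number of ones together with a rank, and can be decoded in polynomial time. Put $g=2a_0+3$. Choose a power $\sigma\le c/g$ of $1/2$, and take $\tau$ from Lemma 5.1. Choose $L_0$ with
$$c\tau L_0/8\ge a_2+3,\qquad cL_0/4\ge2g+1, \tag{1}$$
and put $L=L_0\Lambda$. Let $a_1$ be a power of two with $a_1\ge a_02^{B+1}/c_0+1$.

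The remaining parameters depend on an integer $d>B$, which is fixed last. Take $\kappa$ from Lemma 5.2 for $\Gamma=\max((a_0+1)2^da_1,\,2/c_0)$. Let $b\ge d$ be the least power of $2^{12}$ with
$$\frac{6gL_0\log b}{b}\le\frac{\kappa}{2^da_1b^{3/4}}. \tag{2}$$
Put
$$q=b^{1/3},\quad T=b^{3/4},\quad\eta=\frac{c_0}{2^{B+1}T},\quad W=\frac{M}{2^da_1T},\quad Q=2^{d-B}a_1s.$$
Cut level $n-B$ into $T$ equal *regions*. Each has $WQ$ positions.

*Weights.* A *seed* is a polynomial of degree less than $b^2$ over the field with $b^L$ elements. It takes $b^2L\log b$ bits. Since $bs\le b^L$, we can evaluate it at $bs$ distinct points. Splitting each value into $L$ digits in base $b$ gives vectors $\rho_1,\dots,\rho_L$, and a uniform seed gives the independence required in Lemma 5.1.

Let $k=b^3$ and $l=gbL_0h\log b$. We read $r=r(k,l)$ as a sequence of $gM/b$ seeds.

*Writing checksums.* Consider the following algorithm with input $(d,n,m)$. It enumerates levels $0,\dots,n$ of $A$. At the start, and whenever the number of elements found reaches a multiple of $\eta M$, it takes a *snapshot* of the current set and does the following.

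1. It cuts window $n$ into intervals of length $bs$, the last possibly shorter, and cuts again after every $(b/2)$th element of the snapshot. This gives at most $gM/b$ *blocks*, each with at most $b/2$ elements of the snapshot.
2. It assigns the seeds of $r$ to the blocks in order. For each block, with current content $x^\circ$, it records the block's length and the sums $v_j=\langle\rho_j,x^\circ\rangle$ for $j\le L$.
3. It selects a region with the fewest elements of the snapshot, and enumerates the codeword of these records in that region.

The records take at most $3gL_0h(\log b)/b$ bits. Since $\log Q\ge\Lambda$, inequality (2) shows that they fit in one message, which we pad with zeros.

The algorithm stops if the parameters are inadmissible or more than $a_0M$ elements appear. Neither happens for the correct $m$ and large $n$. It takes at most $a_1T$ snapshots, so it enumerates at most $a_1TW=2^{m-d}$ strings. By Lemma 4.1, all of them are in $A$ once $d$ is large. Fix such a $d$, large enough also for the requirements on $b\ge d$ below.

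Fewer than $\eta M$ elements enter levels $0,\dots,n$ after the last snapshot, counting the algorithm's own strings. So the region selected last has, in the end, at most
$$\frac{\min\big(a_0M,(1-c_0)2^{n-B}\big)}{T}+\eta M\le\min\big(\Gamma,(1-1/\Gamma)Q\big)\,W$$
elements of $A$. Lemma 5.2 therefore recovers the last message, within a list of polynomial size, from bits that precede the window.

*Reading checksums.* A *candidate* consists of a value $m\le n$, a string in the corresponding list $\mathcal R_l$, a region, and a message listed for that region. We clock the decoder. We discard inadmissible parameters, and messages that do not describe a partition of the window into at most $gM/b$ blocks. There are $N^{O(1)}$ candidates.

A candidate predicts the window block by block. Let $\nu$ be the distribution of the next block under $\mu$, conditioned on all earlier bits. Let $\pi$ be the distribution with independent bits, each equal to 1 with probability $1/(2s)$. Put
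$$X=\{y:y\text{ has at most }b\text{ ones and }\nu(y)\le2^{-\sigma b\Lambda}\},$$
$$Z=\{y\in X:|\langle\rho_j,y\rangle-v_j|\le qb\text{ for all }j\}.$$
Let $\nu_Z$ be $\nu$ conditioned on $Z$, or $\nu$ itself if $Z$ is empty. The candidate uses the distribution $(\nu+\pi+\nu_Z)/3$. Since $X$ has at most $(bs+1)^b$ elements, the probability of any initial part of a block is computable in polynomial time.

*The gain.* Consider the candidate given by the correct $m$, the string $r$ and the last snapshot. We show that it spends at least $h/b$ fewer bits than $\mu$ on the window.

For a block $I$ let $x_I$ be its true content, with $k_I$ ones. Put
$$c_I=-\log\nu(x_I),\qquad e_I=k_I\Lambda+b\ge-\log\pi(x_I).$$
Then $\sum c_I\ge4ch$. On each block the candidate is within 2 bits of the best of its three components. If $\sum\max(c_I-e_I,0)\ge ch$, it therefore gains at least $ch-2gM/b$, which is at least $h/b$ for large $b$. So assume
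$$\sum_I\min(c_I,e_I)>3ch. \tag{3}$$

Call a block *stale* if it received more than $q$ elements after the last snapshot. There are at most $\eta M/q$ stale blocks. Their contribution to (3) is at most
$$\frac{\eta M}{q}\Big(\frac{b\Lambda}2+b\Big)+\eta M\Lambda\le3b^{-1/12}h\le ch$$
for large $b$. Blocks with $c_I<\sigma b\Lambda$ contribute at most $\sigma gh\le ch$.

Call the other blocks *useful*. A useful block has $k_I\le b/2+q\le b$, hence $e_I\le2b\Lambda$. By (3) there are at least $cM/(2b)$ useful blocks.

In a useful block $x_I\in X$, and each sum has changed by at most $qb$ since the snapshot. Thus $x_I\in Z\subseteq Z^*$, where $Z^*$ is the set of Lemma 5.1 with $x=x_I$. Call the block *unlucky* if $\nu(Z^*)>2^{-L}$. On a useful block that is not unlucky, $\nu_Z$ saves at least $L$ bits over $\nu$.

We claim that fewer than $cM/(4b)$ blocks are unlucky. Otherwise we describe $r$ by giving:

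- the parameters and the decoding program, in $O(n)$ bits;
- levels $0,\dots,n$ of $A$, in $a_2h$ bits;
- the partition and the set of unlucky blocks, in at most $2h$ bits when $b$ is large;
- for each unlucky block, the rank of its seed among the seeds that would make it unlucky;
- all other seeds in full.

The second and third items determine $\nu$, $X$ and $x_I$ for every block. By Lemma 5.1, each rank is at least $\tau bL/2$ bits shorter than a seed. The ranks therefore save at least $c\tau L_0h/8$ bits. By (1), the description has length at most $l-h+O(n)<l-1$.

To decode it we try all seeds and all elements of $X$ in each block. This takes time $N^{O(b^2\log b)}$, with an implied constant independent of $b$. Since $l\ge M\ge N^{\epsilon/2}$, this is less than $l^{b^3}$ for large $b$, including the overhead of the universal machine. That contradicts $K^{l^k}(r)\ge l-1$, and the claim follows.

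Hence, by (1), the candidate gains at least
$$\frac{cM}{4b}L-\frac{2gM}{b}\ge\frac hb.$$

*The measure.* The windows whose $n$ is a positive multiple of $B$ partition the levels above 0. On each of them, $\mu'$ gives half its conditional weight to $\mu$ and divides the other half equally among the candidates. If there are no candidates, and on level 0, it follows $\mu$.

Compared with $\mu$, it loses at most one bit on any window or initial part of a window. On almost every completed window it gains $h/b-O(n)$ bits. For a position $i$ in the next window we have $h(i)=O(h)$ by Lemma 4.2. This proves the lemma. □

We can now finish the proof of the theorem. Let $\mu$ be the average of $\beta$ and the measure obtained from $(C,D,p)$ by Lemma 3.2. Then $\mathrm{cost}_\mu(i)\le\ell_D(i)+1$ and $\mathrm{cost}_\mu(i)=O(h(i))$.

For the unconditional statement, let $r(k,l)$ be the first string with $K^{l^k}(r)\ge l-1$. The list containing just this string is computable in polynomial time with a $\Sigma_2^p$ oracle.

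Under H, let $r(k,l)$ be the first such string among those of least Levin complexity. This is again a selector. For the $k$ supplied by Lemma 5.3, let $\mathcal R_l$ consist of all $l$-bit strings with $\mathrm{Kt}\le a\log l$, where $a$ is given by H. These can be listed in polynomial time.

In either case let $(C',D',p')$ be obtained from $\mu'$ by Lemma 3.1. For large $i$ and $0\le z\le\lceil\gamma_1h(i)/2\rceil$,
$$\begin{aligned}
\ell_{D'}(i+z)&\le\mathrm{cost}_{\mu'}(i)+z+O(\log i)&&\text{by Lemma 3.1}\\
&\le\mathrm{cost}_\mu(i)-\gamma_1h(i)+z+O(\log i)&&\text{by Lemma 5.3}\\
&\le\mathrm{cost}_\mu(i)-1-\gamma_1h(i)/3&&\text{since }h(i)=i^{\epsilon+o(1)}\\
&\le(1-\gamma)(\mathrm{cost}_\mu(i)-1)&&\text{for a small }\gamma>0\\
&\le(1-\gamma)\,\ell_D(i).
\end{aligned}$$
Taking $z=0$ gives the first inequality of the theorem. Taking $i=i_{D,j}$ and the largest $z$ gives the second, as $\ell_D(i_{D,j})\le j$.

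Finally, $i_{D',j}-i_{D,j}$ is at least $i_{D',j}/2$ if $i_{D',j}>2i_{D,j}$, and is at least $(i_{D',j}/2)^{\epsilon/2}$ otherwise, for large $j$. Both exceed $a\log i_{D',j}$ for every fixed $a$. □

## 6 The hypothesis cannot be removed by a relativizing proof

We now show that, relative to an oracle, a polynomial compression can be asymptotically unbeatable at infinitely many lengths. As in [1], the optimal machine is built for the purpose. The oracle is decidable, so the machine is also optimal among machines using the oracle.

**Theorem 6.1** *There are a decidable oracle $\mathcal O$, an optimal plain machine $U$, an infinite set $\mathcal I$ of integers, and a $\mathrm{Poly}^{\mathcal O}$-compression $(C,D,p)$ of $R_{K,1/2}$ such that every $\mathrm{Poly}^{\mathcal O}$-compression $(C',D',p')$ of this set satisfies*
$$\ell_{D'}(i)\ge\big(1-O(i^{-1/20})\big)\,\ell_D(i)\qquad\text{for }i\in\mathcal I.$$

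*Proof.* Whenever a competitor gets ahead, the machine will write into $A$ a hint that lets one fixed measure imitate it. The oracle makes the imitation fast.

Let $n_1$ be a large multiple of 20, and let $n_{k+1}=20\cdot2^{n_k^2}$. Call these numbers *active*.

For active $n$, a *predictor* is an oracle machine with index $e\le n$, run for $2^{n^2}$ steps on inputs $(n,u)$ with $|u|<2^{n+1}$. It outputs a multiple of $2^{-n}$ in $[0,1]$, read as the probability that the bit after $u$ is 1. If it fails to do so, its output is taken to be 0.

*The oracle.* For each active $n$ we will choose a set $\Pi_n$ of $J=2^{n/4}$ strings of length $2^{0.3n}$, called *tokens*. An *$n$-query* is a tuple $(n,S,e,u)$, where $S$ is a nonempty set of strings of that length and $e,u$ are as above. Malformed queries are answered "no". A predictor for $n$ has no time to write a query for a larger active number.

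Answers are defined by induction on $n$ and $|S|$. If $S\not\subseteq\Pi_n$, the answer is "no". Otherwise we simulate predictor $e$ on $(n,u)$. Queries for smaller active numbers already have answers. When it makes an $n$-query with set $S'$, there are three cases.

- If $S'\not\subseteq\Pi_n$, we reply "no".
- If $S'$ is a proper subset of $S$, we reply by induction.
- Otherwise we stop, and the answer to the original query is $S'$.

If the simulation finishes, the answer is its output. The language $\mathcal O$ gives access to these answers one bit at a time.

A token is *unused* by $e$ on $w$ if, in its runs on the proper prefixes of $w$, predictor $e$ makes no $n$-query whose set contains that token and is contained in $\Pi_n$.

**Lemma 6.1** *The sets $\Pi_n$ can be chosen computably so that every predictor has an unused token on every $w$ of length $2^{n+1}-1$ with at most $2^{n/2}$ ones. Given such a token, the predictor's output on any proper prefix of $w$ can be computed in time $2^{O(n)}$ with oracle $\mathcal O$, with an exponent independent of the predictor.*

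*Proof of Lemma 6.1.* Suppose $e$ uses every token on $w$. Carry out all its runs, including the nested simulations. They access $\Pi_n$ only by testing strings for membership. The nesting has depth at most $J+1$, so there are at most $2^{n^2(J+2)}$ tests in total.

Every token is tested. Given $e$, $w$ and the indices of the first tests of the $J$ tokens, we can replay the computation and recover $\Pi_n$. So at most $2^{O(n^22^{n/2})}$ choices of $\Pi_n$ fail, out of at least $2^{2^{0.55n-1}}$. Failure is decidable, and we take the first choice that does not fail.

Now let $y$ be an unused token. Start with $S=\{y\}$ and ask $(n,S,e,u)$. Whenever the answer is a set $S'$, replace $S$ by $S\cup S'$ and ask again. The simulation agrees with the true run until it stops, so $y\notin S'$. Hence $S'\ne S$. As $S'$ is not a proper subset of $S$ either, $S$ grows. After at most $J$ rounds we obtain the output. □

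*The machine.* Let $V$ be an optimal plain machine, let $c=10$, and put $U(0^cp)=V(p)$. These programs put into $A$ the set
$$X=\{x:K_V(x)+c<|x|/2\}.$$
It has no strings of length at most $c$, and fewer than $2^{k/2-c+1}$ strings of length $k$.

The programs of length $\lceil k/2\rceil-1$ that begin with 1 are divided equally between the two relevant values of $k$. They let us add $2^{k/2-3}$ strings of our choice to each level $k\ge c$. All other programs diverge. For even $n$, levels $0,\dots,n$ have at most $2^{n/2}$ elements of $A$, by counting programs.

We use these additions to keep a *log* on each level $k\ge c$. Cut the level into cells of length $2^{\lceil k/2\rceil}$. To append a digit smaller than $2^{\lceil k/2\rceil}$, take the first currently empty cell after the cells already used, and add the element that the digit names. A log consists of records of two types, distinguished by their first digit.

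1. When an element $x$ of $X$ is enumerated and is not yet in $A$, we add it to $A$ and record it in log $|x|-1$, using four digits.
2. For active $n$, log $0.9n$ may also receive *hints*. A hint contains a token, a predictor index, and the lengths of logs $c,\dots,n$ just before the hint is written. It takes $2^{0.3n}$ digits.

We will see that at most $(n+1)2^{0.1n}$ hints are written for $n$. For large $n_1$, the records and the skipped cells then fit within the available cells and programs on every level.

A *version* is the current content of levels $0,\dots,n$ at a moment when no record is partly written. The logs of a version can be decoded from left to right. Indeed, log $k-1$ lists the elements added to level $k$ from $X$, and the remaining elements of level $k$ are the digits of log $k$.

Suppose the last hint for $n$ in a version $w$ was written when the version was $w^\circ$. The ones of $w^\circ$ are those accounted for by the logs truncated to the lengths in the hint. So, for every position $i$ from the end of level $0.9n$ onwards, $w[1..i]$ determines that hint and $w^\circ[1..i]$ in polynomial time.

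*The measure.* On levels $0.9n+1,\dots,n$ with $n$ active, $\mu$ decodes the last hint. Using its token and Lemma 6.1, it computes the output $v$ of the hinted predictor on the corresponding prefix of $w^\circ$. If there is no hint, or the clocked procedure fails, it takes $v=0$. It then predicts 1 with probability
$$2^{-n-1}+(1-2^{-n})v.$$
On every other level $k$ it predicts 1 with probability $2^{-k-1}$. This is a $\mathrm{Poly}^{\mathcal O}$-measure. Its definition depends only on $\mathcal O$ and the format of the logs.

Define the *score* of a predictor, or of $\mu$, on a version $w$ as
$$\sum_i\Big(\log\big(\text{probability it assigns to }w[i]\text{ after }w[1..i-1]\big)+(n+1)\,w[i]\Big),$$
where $i$ ranges over levels $0.9n+1,\dots,n$. Every score is at most $(n+1)2^{n/2}$.

**Lemma 6.2** *Suppose the last hint for $n$ in $w$ was written at version $w^\circ$, and names a predictor $e$ and a token unused by $e$ on $w^\circ$. Then the score of $\mu$ on $w$ is at least the score of $e$ on $w^\circ$ minus 4. If there is no hint, the score of $\mu$ is at least $-4$.*

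*Proof of Lemma 6.2.* Where $w$ has a one and $w^\circ$ does not, $\mu$ assigns probability at least $2^{-n-1}$. Its term is then nonnegative, while that of $e$ is nonpositive. Elsewhere $\mu$ assigns at least $1-2^{-n}$ times the probability assigned by $e$. The total loss is at most $-2^{n+1}\log(1-2^{-n})\le4$. With no hint, the same argument applies with $w^\circ$ all zero and the constant prediction 0. □

*The construction.* At stage $t$ we first process the next element of $X$. Then, for each active $n\le t$, we check whether some predictor's score on the current version exceeds that of $\mu$ by at least $2^{0.4n}+4$. If so, we write a hint naming this predictor and a token that it leaves unused. These steps are effective because $\mathcal O$ is decidable.

By Lemma 6.2, the first hinted predictor has score at least $2^{0.4n}$, and each later hint raises the hinted score by at least $2^{0.4n}$. So, as long as no log overflows, at most $(n+1)2^{0.1n}$ hints are written for $n$. This bound in turn prevents a first overflow.

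Levels $0,\dots,n$ eventually stop changing. On their final content, therefore, no predictor's score exceeds that of $\mu$ by $2^{0.4n}+4$.

Let $\mathcal I=\{2^{n+1}-1:n\text{ active}\}$, and obtain $(C,D,p)$ from $\mu$ by Lemma 3.1. Given $(C',D',p')$, obtain $\mu'$ by Lemma 3.2. This is allowed by Theorem 4.1, since $\mathcal O$ is decidable.

The conditional probabilities of $\mu'$ can be rounded to multiples of $2^{-n}$ so that both outcomes keep at least $1-2^{-n}$ of their probability. For all large active $n$ this gives a predictor, at an extra cost of at most 4 bits. On levels $0,\dots,0.9n$, the measure $\mu$ spends $O(n2^{0.45n})$ bits. Indeed, these levels have at most $2^{0.45n}$ ones, and everything up to the previous active level costs $O(n)$. Thus for $i=2^{n+1}-1\in\mathcal I$,
$$\begin{aligned}
\ell_D(i)&\le\mathrm{cost}_\mu(i)+O(n)&&\text{by Lemma 3.1}\\
&\le\mathrm{cost}_{\mu'}(i)+O(n2^{0.45n})&&\text{by the comparison of scores}\\
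&\le\ell_{D'}(i)+O(n2^{0.45n})&&\text{by Lemma 3.2.}
\end{aligned}$$
Since $\ell_D(i)=\Omega(n2^{n/2})$ by Theorem 4.1, the result follows. □

## A Appendix

*Proof.* (of Lemma 3.1) Define the positive Poly-measure
$$\mu^*(w)=\frac{\mu(w)}{|w|+1}+\sum_{i<|w|}\frac{\mu(w[1..i])\,2^{i-|w|}}{(i+1)(i+2)}.$$
It satisfies $\mu^*(S[1..i+k])\ge\mu(S[1..i])2^{-k}/((i+1)(i+2))$.

We use arithmetic coding with margins. Let $I(\lambda)=[0,1]$. Remove a fraction $(|w|+2)^{-2}$ from each end of $I(w)$, and divide the rest into closed intervals $I(w0),I(w1)$ in the ratio $\mu^*(w0):\mu^*(w1)$. Then $|I(w)|=\Omega(\mu^*(w))$. Let $p$ be a binary expansion of a point common to all the intervals $I(S[1..i])$. This point is interior to each of them.

For a string $q$, let $[q]$ be its closed dyadic interval. On input $q$, $D$ prints the longest $w$ with $[q]\subseteq I(w)$ and $|w|\le2^{|q|}$, found one bit at a time. On prefixes of $p$ it prints prefixes of $S$.

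Put $j(w)=\lceil\log((|w|+2)^2/|I(w)|)\rceil$. For a prefix $w$ of $S$, the margins ensure that $[p[1..j(w)]]\subseteq I(w)$. Also $|w|\le2^{j(w)}$, so $\ell_D(|w|)\le j(w)$, which is the required bound. On input $w$, $C$ lists the at most $2(|w|+2)^2$ strings $q$ of length $j(w)$ with $[q]\subseteq I(w)$. Both machines meet polynomial time bounds. □

*Proof.* (of Lemma 3.2) Clock $C$ and $D$ by polynomials in their input lengths that leave the given compression unchanged. Treat a timeout as empty output. Let $P(\lambda)=\{\lambda\}$. For a bit $b$, let $P(wb)$ consist of the prefixes $q$ of strings listed by $C(wb)$ such that:

- $q$ extends a member of $P(w)$;
- $D(q)$ extends $wb$;
- no proper prefix $q'$ of $q$ has $|D(q')|>|w|$.

The sets $P(w0)$ and $P(w1)$ are disjoint, and their union is prefix-free. By Kraft's inequality, $m(w)=\sum_{q\in P(w)}2^{-|q|}$ satisfies $m(w0)+m(w1)\le m(w)$. By induction, $p[1..\ell_D(i)]\in P(S[1..i])$.

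Define $\mu$ by dividing $\mu(w)$ in the ratio $m(w0):m(w1)$, and equally if both vanish. This is a Poly-measure with $\mu\ge m$. □

*Proof.* (of Lemma 5.2) We concatenate a Reed–Solomon code with a greedily chosen inner code. Put
$$\theta=\frac1{8\Gamma^2},\qquad\kappa=\frac{\theta^4}{18\Gamma^2},\qquad f=\log(WQ).$$
Let $u$ be the least power of two with $\theta^3u\log Q\ge f$. Then $u<2f/(\theta^3\log Q)\le W$, and $Q^u$ is polynomial in $WQ$.

A random word in $\{1,\dots,Q\}^u$ agrees with a fixed word in more than $(1/Q+\theta)u$ places with probability at most $Q^{-\theta^3u}\le2^{-f}$. If $Q\ge4^{1/\theta}$, this follows from the bound $2^uQ^{-\theta u}$. Otherwise it follows from Hoeffding's bound $e^{-2\theta^2u}$. So a greedy search finds $2^f$ words with pairwise agreement at most $(1/Q+\theta)u$. Index them by the field with $2^f$ elements, and view each as a $u$-element subset of a *slot* with $uQ$ positions.

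Divide the $WQ$ positions into $v=W/u$ slots, indexed by distinct field elements. A message specifies a polynomial of degree less than $\theta v/(9\Gamma^2)$. Such polynomials carry at least $\theta vf/(9\Gamma^2)\ge\kappa W\log Q$ bits. The codeword places in each slot the inner word for the polynomial's value there.

To decode, put
$$a=\big(1+1/(2\Gamma)\big)\min\big(\Gamma,(1-1/\Gamma)Q\big).$$
Then $a\le2\Gamma$ and $a/Q\le1-1/(2\Gamma)$, so $1/a-1/Q\ge2\theta$. By averaging, at least $v/(3\Gamma)$ slots contain at most $au$ elements of $Y$. If $Y$ contains $k$ inner words in such a slot, the Cauchy–Schwarz inequality gives
$$(ku)^2\le au\big(ku+k^2(1/Q+\theta)u\big),$$
and hence $k\le1/\theta$.

These slots therefore supply at most $v/\theta$ pairs of an evaluation point and a value. The polynomial of any codeword contained in $Y$ passes through at least $v/(3\Gamma)$ of them. Given $P$ pairs, the Guruswami–Sudan algorithm [8] lists in polynomial time all polynomials of degree at most $d$ that pass through more than $\sqrt{dP}$ of them. Here $d<\theta v/(9\Gamma^2)$, so $\sqrt{dP}<v/(3\Gamma)$, and all the required messages are found. □
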